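# A Short Proof of Strong Convergence for Equilibrium Problems and k-Strict Pseudocontractions, with a Corrected Condition on the Weights

Claude

*Autonomous unpublished manuscript*

We give a short proof of a corrected form of Wen's strong convergence theorem for a monotone equilibrium problem and finitely many strict pseudocontractions in a Hilbert space. For two or more mappings the published statement is false, because the weight of a mapping may decay too fast. We add the assumption that the anchor coefficient divided by each weight tends to zero, and we remove two of the original assumptions. The added assumption is automatic for one mapping and for weights bounded away from zero. The proof rests on one estimate and one weakly convergent subsequence.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for $F:K\times K\to\mathbb R$ asks for a point of

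$$\mathrm{EP}(F)=\{x\in K: F(x,y)\ge 0\text{ for all }y\in K\}. \tag{1.1}$$

Following Browder and Petryshyn [1], we call $T:K\to H$ a $k$-strict pseudocontraction, where $0\le k<1$, when

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad x,y\in K. \tag{1.2}$$

Its set of fixed points is written $\mathrm{Fix}(T)$.

For finitely many such mappings, Acedo and Xu [2] studied the weak convergence of the parallel iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\sum_{i=1}^N\lambda_iT_ix_n. \tag{1.3}$$

In 2011, Wen [3] added an equilibrium step with parameter $r>0$ and an anchor $u$ in the manner of Halpern [4]:

$$\begin{gathered}
u_n\in K,\qquad F(u_n,y)+\frac1r\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in K,\\
y_n=\alpha_nu_n+(1-\alpha_n)\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\\
x_{n+1}=\beta_nu+\gamma_nx_n+(1-\beta_n-\gamma_n)y_n.
\end{gathered}\tag{1.4}$$

Theorem 3.1 of [3] asserts that $x_n$ converges strongly to the common solution nearest to $u$. Its control conditions are (i)–(iii) of Theorem 3.1 below, together with the convergence of $\{\alpha_n\}$ and $\eta_i^{(n+1)}-\eta_i^{(n)}\to0$. The argument uses Suzuki's lemma, Xu's lemma, Opial's condition, and results on resolvents and on convex combinations of strict pseudocontractions.

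**For $N\ge2$ that assertion is false as printed**, as Proposition 3.3 shows. The gap is at [3, (3.32)], where Opial's condition is applied to a point that changes with the index. That a Halpern iteration can ignore a mapping of rapidly vanishing weight is known from García-Falset et al. [5] and Aoyama [6, Theorem 4.1]. The obvious repair is to require $\inf_n\eta_i^{(n)}>0$. We need only $\beta_n/\eta_i^{(n)}\to0$.

Other methods for iterations of this type avoid Suzuki's lemma. Maingé's method [7] distinguishes two cases, according to whether the distance to the expected limit is eventually monotone. It underlies the sequence lemma of Saejung and Yotkaew [8] and the general convergence theorem of Aoyama, Kimura, and Kohsaka [9, Theorem 4.1]. To apply the latter, one must also verify strong quasinonexpansiveness and a demiclosedness condition for the composite operators in (1.4).

Closest to our argument is a device that, to our knowledge, is due to Wang and Xu [10]. In its usual form, one puts the residual divided by $\beta_n$ into the error term of Xu's lemma [11], shows that this term has a finite upper limit, and studies a subsequence attaining that limit. A residual scaled in this way also appears, together with Maingé's two cases, in the recent work of Colao and Foglia [12].

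We borrow the idea of comparing the residual with $\beta_n$, and our purpose is to remove the machinery around it. A single estimate, (3.2), gives boundedness, the recursion for the error, and control of every residual. We examine only the indices at which an elementary recursion fails, and show that there are finitely many. Thus there is no preliminary proof of asymptotic regularity, no division into cases, and no auxiliary lemma on real sequences. Nor do we need Opial's condition or theorems on resolvents, compositions, or convex combinations of mappings.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. We use three textbook facts about $H$.

- Every bounded sequence has a weakly convergent subsequence.
- Closed convex sets are weakly closed. Hence lower semicontinuous convex functions on $K$ are weakly lower semicontinuous.
- A nonempty closed convex set $C$ has a unique point $P_Cu$ nearest to $u$, and $\langle u-P_Cu,w-P_Cu\rangle\le0$ for all $w\in C$.

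The assumptions on $F$ are the usual ones. For all $x,y,z\in K$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these assumptions the first line of (1.4) has a unique solution $u_n$ for every $x_n\in H$ [13, 14], so the scheme can be run. The proof below does not use this fact, since it applies to any sequences satisfying (1.4).

Let $T_1,\dots,T_N:K\to H$ be $k$-strict pseudocontractions, and put

$$B_i=I-T_i,\qquad \mathcal F=\mathrm{EP}(F)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i).$$

Substituting $T_i=I-B_i$ in (1.2) and expanding the square gives the familiar inequality [1]

$$(1-k)\|B_iy-B_ix\|^2\le2\langle B_iy-B_ix,y-x\rangle,\quad x,y\in K. \tag{2.1}$$

Our only lemma is an instance of Minty's classical linearization argument; see [13, 15].

**Lemma 2.1.** *Assume (A1)–(A4). A point $w\in K$ lies in $\mathcal F$ if and only if, for all $y\in K$ and all $i$,*

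$$F(y,w)\le0\qquad\text{and}\qquad(1-k)\|B_iy\|^2\le2\langle B_iy,y-w\rangle. \tag{2.2}$$

*In particular, $\mathcal F$ is closed and convex.*

*Proof.* For $w\in\mathcal F$, (2.2) follows from (A2) and (2.1). Conversely, assume (2.2). The choice $y=w$ gives $B_iw=0$. For $y\in K$, $0<t<1$, and $z_t=ty+(1-t)w$, conditions (A1) and (A4) give

$$0=F(z_t,z_t)\le tF(z_t,y)+(1-t)F(z_t,w)\le tF(z_t,y).$$

So $F(w,y)\ge0$ by (A3), and $w\in\mathcal F$. Finally, each inequality in (2.2) defines a closed convex set of points $w\in K$. □

## 3. Main Results

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $T_i:K\to H$ be a $k_i$-strict pseudocontraction for $1\le i\le N$, and put $k=\max_ik_i$. Suppose that $\mathcal F\ne\emptyset$. Let $u,x_0\in H$, $r>0$, and $\alpha_n,\beta_n,\gamma_n\in(0,1)$, and let the weights $\eta_i^{(n)}>0$ satisfy $\sum_i\eta_i^{(n)}=1$. Assume that*

(i) *$k\le\alpha_n\le\lambda<1$ for all $n$;*

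(ii) *$\beta_n\to0$ and $\sum_n\beta_n=\infty$;*

(iii) *$0<\liminf_n\gamma_n\le\limsup_n\gamma_n<1$;*

(W) *$\beta_n/\eta_i^{(n)}\to0$ for each $i$.*

*Then the sequence $\{x_n\}$ in (1.4) converges strongly to $q=P_{\mathcal F}u$.*

*If (W) is omitted, this conclusion holds if and only if $u_n-T_iu_n\to0$ for each $i$.*

*Proof.* Every $T_i$ is a $k$-strict pseudocontraction, so $q$ exists by Lemma 2.1. The hypotheses and the scheme are invariant under a change of origin, so we may take $q=0$. Then

$$0\in\mathcal F,\qquad \langle u,w\rangle\le0\quad\text{for all }w\in\mathcal F.$$

Put $\delta_n=1-\beta_n-\gamma_n$. By (ii) and (iii), after discarding finitely many terms we have $\gamma_n\delta_n\ge c$ for all $n$ and some $c>0$.

*Step 1: the estimate.* Let $y_{n,i}=u_n-(1-\alpha_n)B_iu_n$. By (i) and (2.2) with $y=u_n$ and $w=0$,

$$(1-\alpha_n)\|B_iu_n\|^2\le2\langle B_iu_n,u_n\rangle\qquad\text{and}\qquad F(u_n,0)\le0.$$

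The second inequality and (1.4) with $y=0$ give $\langle u_n,x_n-u_n\rangle\ge0$. Expanding squares, we obtain

$$\|y_{n,i}\|^2\le\|u_n\|^2\le\|x_n\|^2-\|x_n-u_n\|^2. \tag{3.1}$$

Consequently,

$$\begin{aligned}
\|\gamma_nx_n+\delta_ny_{n,i}\|^2
&=(\gamma_n+\delta_n)\big(\gamma_n\|x_n\|^2+\delta_n\|y_{n,i}\|^2\big)-\gamma_n\delta_n\|x_n-y_{n,i}\|^2\\
&\le(1-\beta_n)^2\|x_n\|^2-c\|x_n-u_n\|^2-c\|x_n-y_{n,i}\|^2.
\end{aligned}$$

Since $x_{n+1}-\beta_nu=\sum_i\eta_i^{(n)}(\gamma_nx_n+\delta_ny_{n,i})$ and $\|\cdot\|^2$ is convex,

$$\|x_{n+1}-\beta_nu\|^2+cR_n\le(1-\beta_n)^2\|x_n\|^2, \tag{3.2}$$

where $R_n=\|x_n-u_n\|^2+\sum_i\eta_i^{(n)}\|x_n-y_{n,i}\|^2$. In particular, $\|x_{n+1}\|\le\beta_n\|u\|+(1-\beta_n)\|x_n\|$. Hence $\|u_n\|\le\|x_n\|\le M:=\max\{\|u\|,\|x_0\|\}$.

*Step 2: the subsequence.* Fix $\varepsilon>0$. We claim that, for all large $n$,

$$\|x_{n+1}\|^2-\varepsilon\le(1-\beta_n)\big(\|x_n\|^2-\varepsilon\big). \tag{3.3}$$

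At an index where (3.3) fails, expanding the first square in (3.2) and using $(1-\beta_n)^2\le1-\beta_n$ gives

$$\varepsilon+\frac{cR_n}{\beta_n}<2\langle u,x_{n+1}\rangle\le2M^2. \tag{3.4}$$

Suppose that there are infinitely many such indices. Choose a subsequence of them along which $u_n\rightharpoonup w\in K$. All limits in this step are taken along it.

By (3.4), $R_n=O(\beta_n)$. Thus $x_n-u_n\to0$ by (ii), and $x_n-y_{n,i}\to0$ by (W). As $(1-\lambda)\|B_iu_n\|\le\|u_n-y_{n,i}\|$, it follows that

$$B_iu_n\to0\quad\text{for each }i. \tag{3.5}$$

For every $y\in K$, (1.4), (A2), and (2.1) give

$$\begin{gathered}
rF(y,u_n)\le\langle y-u_n,u_n-x_n\rangle,\\
(1-k)\|B_iy-B_iu_n\|^2\le2\langle B_iy-B_iu_n,y-u_n\rangle.
\end{gathered}$$

Since $F(y,\cdot)$ is weakly lower semicontinuous, these inequalities yield (2.2) in the limit. So $w\in\mathcal F$. Also,

$$x_{n+1}-u_n=\beta_n(u-u_n)+\gamma_n(x_n-u_n)-\delta_n(1-\alpha_n)\sum_i\eta_i^{(n)}B_iu_n\to0,$$

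so $x_{n+1}\rightharpoonup w$. Now (3.4) gives $\varepsilon\le2\langle u,w\rangle\le0$. This contradiction proves the claim.

*Step 3: conclusion.* Iterating (3.3) from a sufficiently large index $m$, we get

$$\|x_{n+1}\|^2-\varepsilon\le M^2\prod_{j=m}^n(1-\beta_j).$$

The product tends to $0$ because $\sum_j\beta_j=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to0=q$.

For the last assertion, note that (W) served only to obtain (3.5), so it can be replaced by the assumption $B_iu_n\to0$ for each $i$. Conversely, if $x_n\to0$, then (3.1) gives $u_n\to0$ and $y_{n,i}\to0$, and hence $B_iu_n\to0$. □

Condition (W) follows from (ii) whenever the weights are bounded away from zero. In particular, the case $N=1$ recovers [3, Theorem 3.2] with no added hypothesis, and without assuming that $\{\alpha_n\}$ converges.

**Theorem 3.2.** *Let $F$ satisfy (A1)–(A4), and let $T:K\to H$ be a $k$-strict pseudocontraction with $\mathcal F=\mathrm{EP}(F)\cap\mathrm{Fix}(T)\neq\emptyset$. Let $u,x_0\in H$ and $r>0$, and let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy (i)–(iii). Then the sequence $\{x_n\}$ in (1.4), with $y_n=\alpha_nu_n+(1-\alpha_n)Tu_n$, converges strongly to $P_{\mathcal F}u$.*

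Finally, we show that for $N\ge2$ some condition on the size of the weights is unavoidable.

**Proposition 3.3.** *Let $N\ge2$, and let the parameters be as in Theorem 3.1, except that in place of (W) there are an index $j$ and a constant $C$ with $\eta_j^{(n)}\le C\beta_n$ for all $n$. Take*

$$H=K=\mathbb R,\qquad F=0,\qquad T_j=0,\qquad T_i=I\ \ (i\ne j),\qquad u=1.$$

*Then (A1)–(A4) hold, every $T_i$ is nonexpansive, and $\mathcal F=\{0\}$, but $\{x_n\}$ does not converge to $0$ for any $x_0$.*

*Proof.* Only the last assertion needs an argument. Here $u_n=x_n$ and $|1-\beta_n-\gamma_n|<1$, so

$$\begin{aligned}
x_{n+1}-x_n&=\beta_n(1-x_n)-(1-\beta_n-\gamma_n)(1-\alpha_n)\eta_j^{(n)}x_n\\
&\ge\beta_n\big(1-(1+C)|x_n|\big).
\end{aligned}$$

If $x_n\to0$, then $x_{n+1}-x_n\ge\beta_n/2$ for all large $n$. By (ii) this forces $x_n\to\infty$, a contradiction. □

For example, take $N=2$, $k=0$, $\alpha_n=\gamma_n=1/2$, $\beta_n=\eta_2^{(n)}=1/(n+3)$, and $\eta_1^{(n)}=1-\eta_2^{(n)}$. Every hypothesis of [3, Theorem 3.1] holds, and its conclusion fails. The same example shows that (W) cannot be weakened to boundedness of the ratios $\beta_n/\eta_i^{(n)}$. More generally, if (i)–(iii) hold and each of these ratios has a limit in $[0,\infty]$, then (W) is necessary and sufficient for convergence to $P_{\mathcal F}u$ for all admissible data.
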